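# Beyond Additive Error: Off-policy Prediction of Rare Events under Realizable Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a rare event means estimating its probability $p$, or the corresponding value function, up to a small *relative* error. Temporal-difference methods can do this from far fewer than $1/p$ transitions, but the known guarantee is asymptotic and tabular. Guarantees with general function approximation are additive, and say little about such an event until the sample size reaches $1/p$. We prove finite-sample relative-error guarantees for general function classes that realize only the value function and one weight function. The bound has no explicit dependence on $p$, on the number of states, or on the magnitudes of the functions in the classes. Its leading term has the same variance as the tabular estimator, and we give a matching lower bound. The method builds on the regularized Lagrangian of Huang and Jiang: under a logarithmic regularizer, the dual solution is the occupancy of the chain *conditioned on the event*, and this is all that the data must cover. We also show that realizability of the density ratio alone, which can suffice for additive error, still requires $\Omega(1/p)$ samples for relative error.

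## 1 Introduction

Many important predictions concern events that almost never happen, such as the failure of a controller or a rearrangement of a molecule. The probability $p$ of such an event is the expected return of a Markov reward process, so estimating it from logged transitions is a case of off-policy evaluation (OPE). The required accuracy is different, however. Reporting $0$ has negligible additive error, so an estimate $\hat p$ is useful only if $\hat p/p\approx1$. Monte Carlo needs about $1/p$ trajectories to achieve this.

For tabular problems, Cheng and Weare [CW24] showed that this cost is avoidable. The relative asymptotic variance of least-squares temporal difference learning (LSTD) can be polynomial in the number of states even when $p$ is exponentially small. Their result is a central limit theorem for an estimator with one parameter per state, and it does not address approximation error. The applications that motivate it have enormous state spaces and rely on function approximation [TGDW19, MR24, WD26].

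The theory of OPE handles such state spaces, but in additive error. A representative result is the following guarantee for marginalized importance sampling (MIS) [UHJ20, JH20].

**Proposition 1** (Additive guarantee for MIS, informal). *Suppose a class $\mathcal Q$ of $[0,1]$-valued functions contains the value function, and a class $\Lambda$ contains the density ratio of the chain's occupancy to the data. Then $n$ transitions give, with high probability,*
$$|\hat p-p|\lesssim \max_{\lambda\in\Lambda}\|\lambda\|_\infty\sqrt{\log(|\mathcal Q||\Lambda|)/n}.$$

This bound exceeds $p$ until $n\gtrsim1/p^2$. Rescaling does not help, because the value function ranges from $p$ near the start to $1$ near the event. Two problems are therefore open:

1. *Can rare events be predicted to relative accuracy from offline transitions, with general function approximation and a sample size that is polynomial in neither $1/p$ nor the number of states?*
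2. *If so, what must the function classes realize, and what must the data cover?*

We answer both. Our starting point is an idea of Huang and Jiang [HJ22]. The Bellman equations have a single solution, so any regularizer can be attached to them without bias. One dual function then certifies the solution, and the regularizer determines which dual function this is. We choose a regularizer that measures relative error and obtain the following results.

- Under any user-specified distribution, the value function is learned with relative error $O(\sqrt{V\ell/n}+C\ell/n)$ (Theorem 2). Here $\ell$ is the log-size of the classes and $C$ measures coverage of the conditioned chain. For a single starting state, $V$ is exactly the relative variance of tabular LSTD.
- The same accuracy holds for $p$, under the *same* two realizability assumptions as in Proposition 1 (Corollary 3 and Lemma 4).
- For log-linear classes, a convex program estimates $\log p$ and also learns the law of the rare trajectories (Theorem 6).
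- Both terms of the main bound are necessary, and the value class cannot be dropped (Theorems 7 and 8).

## 2 Related Works

**Rare-event prediction.** The closest result is [CW24], which follows the asymptotic comparison of TD and Monte Carlo in [CR23]. Adaptive importance sampling [ABJ06, FMP08] and variational path sampling [HKNR19, DPB+24] assume known dynamics or a simulator whose law can be modified. We have only a fixed dataset. We know of no earlier relative-error guarantee for this setting with general function classes.

**Regularized Lagrangians.** [HJ22], adapting tools from [ZHH+22], estimate value functions in a user-specified 2-norm under realizability of a saddle point. They also propose centering the regularizer at an approximate model. We use both ideas. Their bound depends on the product of the sup-norms of the two classes, and for the dual solution needed here that product is of order at least $1/p$. The analogous bound for instrumental variables [BKM+23] also depends on sup-norms.

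**Other guarantees for OPE.** The efficiency results of [UIJ+21] and the small-cost bounds of [AWL+24] assume Bellman completeness, and the latter retain an additive term of order $1/n$. Van der Laan and Kallus [LK25, LK26] remove completeness, and show that in discounted problems a realizable density ratio is enough for additive error. Theorem 8 shows that it is not enough for relative error. Value realizability and coverage alone do not suffice even for additive error [FKSX22, JRSW24].

**Testing tools.** Building tests from pairs of candidate value functions goes back at least to [XJ21]; see also [LSK26]. We evaluate our tests by betting, as is done for bounded means [WR24] and contextual bandits [KMR21]. What is new here is the relative form of the test, together with the inequality that lets its mean control its variance (Lemma 11).

## 3 Preliminaries

Let $\mathcal X$ be a finite state space of arbitrary size, and let $\partial$ be a terminal symbol. From state $x$ the process draws a reward $r\ge0$ of finite variance and a successor $x'\in\mathcal X\cup\{\partial\}$. It terminates almost surely from every state. We write $P$ for its substochastic transition matrix on $\mathcal X$, and set all functions to zero at $\partial$. The value function is $u(x)=\mathbb E_x[\sum_t r_t]$. With the notation
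$$y_q:=r+q(x'),$$
$u$ is the unique solution of $\mathbb E[y_q\mid x]=q(x)$.

In an *event problem*, $r=1$ on successful termination and $r=0$ otherwise, so $u$ is the probability of success. For OPE in an MDP, take $x$ to be a state-action pair and draw the next action from the target policy.

The data are $n$ i.i.d. transitions $(x_i,r_i,x_i')$ with $x_i\sim\mu$, where $\mu$ need not be known. A plain $\mathbb E$ refers to one such transition.

**Relative error.** For $a,b\ge0$ let $\mathrm{rel}(a,b)=|a-b|/\max(a,b)$, with $0/0=0$. It equals $1-e^{-|\log a-\log b|}$ for positive arguments and is a metric. The user specifies a distribution $\nu$ on $\mathcal X_+:=\{u>0\}$, and the loss is
$$D_\nu(q,u)=\mathbb E_\nu[\mathrm{rel}(q(x),u(x))].$$
The *shortfall* of $q$ from $g$ is $s_{q,g}=(g-q)_+/g\in[0,1]$. Note that $\mathrm{rel}(q,g)=s_{q,g}+s_{g,q}$.

**The conditioned chain.** On $\mathcal X_+$ define Doob's transform $P^u(x,x')=P(x,x')u(x')/u(x)$, which is substochastic. In an event problem it describes the chain conditioned on success. Its occupancy $d=\sum_{t\ge0}\nu(P^u)^t$ satisfies
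$$\sum_x d(x)\,(F-P^uF)(x)=\mathbb E_\nu[F]\qquad\text{for all }F:\mathcal X_+\to\mathbb R. \tag{1}$$
Throughout, we assume $\mu(x)>0$ wherever $d(x)>0$. Define $w^*=d/\mu$, extended by zero, and
$$H=\sum_xd(x),\qquad C=\|w^*\|_\infty,\qquad V=\mathbb E\Big[w^*(x)^2\Big(\frac{y_u}{u(x)}-1\Big)^2\Big].$$
Thus $H$ is the mean length of a conditioned trajectory, and $1\le H\le C$.

**Function approximation.** Except in Section 5, $\mathcal Q$ and $\mathcal W$ are finite classes of nonnegative functions on $\mathcal X$, and $0\notin\mathcal W$. We assume no upper bound and no positive lower bound on their members.

## 4 Relative-error Estimation

### 4.1 Estimator

Suppose for the moment that all functions are positive. Following [HJ22], attach an objective to the Bellman equations. We take $\mathbb E_\nu[\log q]$ and write the equations in relative form, which gives the Lagrangian
$$L(q,w)=\mathbb E_\nu[\log q]+\mathbb E\Big[w(x)\Big(\frac{y_q}{q(x)}-1\Big)\Big]. \tag{2}$$
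Its derivative at $q=u$ in the direction $uF$ is $\mathbb E_\nu[F]-\mathbb E[w\,(F-P^uF)]$. By (1), the dual solution is $w^*$, which is a count of visits by the conditioned chain divided by $\mu$. No factor $1/p$ remains.

We cannot estimate (2) uniformly over a general class, since $\log q$ and $y_q/q$ can be enormous for a wrong candidate. We therefore replace the logarithm by a bounded regularizer centered at a reference function $g\in\mathcal Q$:
$$f_x(t)=\varphi\big((1-t/g(x))_+\big),\qquad \varphi(s)=s+s^2/2 .$$
For $t<g(x)$ this is the second-order expansion of $-\log(t/g(x))$, and it is strongly convex on the scale $g(x)$. Weighting the Bellman residual by $-f_x'(q(x))$ gives
$$G_{q,g}(x,r,x')=\begin{cases}\big(1+s_{q,g}(x)\big)\,\dfrac{e^{-2\eta}y_q-q(x)}{g(x)}&\text{if }q(x)<g(x),\\[1mm] 0&\text{otherwise.}\end{cases} \tag{3}$$
Here $\eta\ge0$ is a tolerance for approximation error, and can be taken as $0$ on a first reading. Whatever the sizes of $q$ and $g$, we have $G_{q,g}\ge-(1+s_{q,g})(1-s_{q,g})\ge-1$.

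Fix $\delta\in(0,1)$, and set $J=\lceil\log_2(2n)\rceil$ and $\ell=\log(2J|\mathcal Q||\mathcal W|/\delta)$. Let $\widehat{\mathcal Q}$ be the set of $q\in\mathcal Q$ such that
$$\max_{g\in\mathcal Q,\ w\in\mathcal W,\ 1\le j\le J}\ \sum_{i=1}^n\log\Big(1+\frac{w(x_i)}{2^{j}\|w\|_\infty}\,G_{q,g}(x_i,r_i,x_i')\Big)\le\ell . \tag{4}$$
The test (4) removes candidates that are too small. Among the survivors we choose one that no other survivor falls far below:
$$\hat q\in\arg\min_{q\in\widehat{\mathcal Q}}\ \max_{q'\in\widehat{\mathcal Q}}\ \mathbb E_\nu[s_{q',q}]. \tag{5}$$
If $\widehat{\mathcal Q}$ is empty, the output is arbitrary.

**Intuition for identification.** Take $\eta=0$. For $q=u$, the exponential of each sum in (4) has mean one, so $u$ survives. To reject a wrong $q$, the single pair $(g,w)=(u,w^*)$ is enough. Along the conditioned chain the regularizer telescopes, so the mean of $w^*G_{q,u}$ is at least $\mathbb E_\nu[s_{q,u}]$.

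Strong convexity adds a second term to this mean: half the quadratic variation of the shortfall along a conditioned trajectory. After a truncation, the variance exceeds $O(V)$ by at most $O(C)$ times the same quadratic variation. A candidate that makes the test noisy therefore also makes its own rejection easier. This is why no bound on the classes is needed.

### 4.2 Finite-sample Guarantees

**Assumption 1** (Realizability up to a factor $e^\eta$). There are $q^\circ\in\mathcal Q$ and a positive multiple $w^\circ$ of a member of $\mathcal W$ such that, pointwise,
$$e^{-\eta}u\le q^\circ\le e^\eta u,\qquad e^{-\eta}w^*\le w^\circ\le e^\eta w^*.$$

The proofs for this section are in Appendix A.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$,*
$$D_\nu(\hat q,u)\le2\varepsilon+\eta,\qquad\text{where}\quad\varepsilon=26\sqrt{\frac{V\ell}{n}}+144\,\frac{C\ell}{n}+15H\eta .$$

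The estimator does not need to know $V$, $C$ or $H$. The test (4) does not involve $\nu$ either, so we may analyze it under a distribution $\nu$ that depends on $u$. This gives a guarantee for the probability itself.

**Corollary 3.** *Let $\nu_0$ be a known initial distribution with $p=\mathbb E_{\nu_0}[u]>0$, and let $\hat p=\min_{q\in\widehat{\mathcal Q}}\mathbb E_{\nu_0}[q]$. If Assumption 1 holds for $\nu=\nu_0u/p$, then with probability at least $1-\delta$,*
$$e^{-\eta}(1-\varepsilon)\,p\le\hat p\le e^{\eta}p .$$

**Remark 1** (Infinite classes). Suppose $\log u$ and $\log w^*$ belong to families that are 1-Lipschitz, in sup-norm, in a parameter from a $k$-dimensional ball of radius $R$. Apply Theorem 2 to nets with $\eta=1/n$. Then $\ell=O(k\log(2+Rn)+\log(J/\delta))$, and the term $H\eta\le C/n$ is absorbed. A radius of order $\log(1/p)$ costs only $\log\log(1/p)$.

### 4.3 On the Closed Form of $w^*$ and Data Coverage

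**Lemma 4.** *Let $N=(I-P)^{-1}$.*

1. *For $x\in\mathcal X_+$, $\ d(x)=u(x)\sum_{x_0\in\mathcal X_+}N(x_0,x)\,\nu(x_0)/u(x_0)$.*
2. *If $\nu=\nu_0u/p$, then $w^*=\lambda u/p$ on $\mathcal X_+$, where $\lambda=(\nu_0N)/\mu$ is the ordinary density ratio.*
3. *If $\mathrm{Var}(y_u\mid x)\le\sigma^2u(x)^2$ for all $x$, then $V\le\sigma^2CH$.*

Part 1 says that $w^*/u$ is the dual solution of [HJ22] with $f'(t)=1/t$. When $\nu$ is a point mass at $x_0$, it also gives
$$V=\frac1{u(x_0)^2}\sum_x\frac{N(x_0,x)^2}{\mu(x)}\,\mathrm{Var}(y_u\mid x).$$
This is the relative asymptotic variance of one-step tabular LSTD in [CW24, Theorem 1], so their bounds on that variance apply to our leading term.

Part 2 shows that relative accuracy needs no new realizability assumption. If $u\in\mathcal Q$ and $\lambda\in\Lambda$, as in Proposition 1, take $\mathcal W$ to be the nonzero products of a member of $\Lambda$ and a member of $\mathcal Q$. Then Corollary 3 applies with $\eta=0$.

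Part 3 gives an explicit sample size. Let $C_{\rm cov}=C/H$ be the concentrability coefficient of the normalized conditioned occupancy. With $\eta=0$, relative error $\alpha$ is reached at
$$n=O\Big(\Big(\frac{\sigma^2C_{\rm cov}H^2}{\alpha^2}+\frac{C_{\rm cov}H}{\alpha}\Big)\ell\Big).$$
For example, suppose success requires passing $T$ stages, each with probability $1/2$, and the data are uniform over the stages. Then $p=2^{-T}$, while $H=C=T$ and $V=T^2$.

**Remark 2** (Reversible chains). Let $u$ be the probability of hitting a set $B$ before a set $A$ in a chain that is reversible with respect to $\pi$. Let $\nu_0(x)\propto\sum_{a\in A}\pi(a)\Pr(a\to x)$ outside $A\cup B$. By detailed balance, $(\nu_0N)/\pi$ solves the same linear system as $1-u$, up to a constant. Hence $w^*\propto(\pi/\mu)\,u(1-u)$, a familiar formula from transition path theory [MSV09]. If $\pi/\mu$ is known up to a constant, as when sampling from a biased potential, then $u\in\mathcal Q$ is the only realizability assumption needed.

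**Long time scales.** If the conditioned chain lingers in a metastable region, then $H$ and $C$ are large. We can avoid this by cutting trajectories at such regions.

Consider an irreducible chain with stationary law $\pi$. Let $A_1,\dots,A_K$ be disjoint nonempty sets whose local equilibria $\nu_i=\pi(\cdot\mid A_i)$ are known; singletons always qualify. Let $\tau\ge1$ be the next time the chain is in $\bigcup_iA_i$, and set
$$p_{ij}=\Pr\nolimits_{\nu_i}(x_\tau\in A_j)\quad(i\ne j),\qquad t_i=\mathbb E_{\nu_i}[\tau].$$
Each of these $K^2$ numbers is the return of the chain stopped at $\tau$. Its parameters $H,C,V$ concern a single excursion.

**Corollary 5.** *Suppose the zero entries $p_{ij}$ are known, and Corollary 3 applies to each remaining $p_{ij}$ and each $t_i$ with $e^{-\eta}(1-\varepsilon)\ge e^{-\xi}$. Then, with probability at least $1-K^2\delta$, all stationary probabilities $\pi(A_i)$ and transition rates $\pi(A_i)p_{ij}$ can be estimated within a factor $e^{2K\xi}$.*

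## 5 Path-law Estimation by Convex Optimization

The estimator (5) enumerates $\mathcal Q$. When every candidate changes by a bounded factor in one step, we can instead optimize (2) directly.

**Assumption 2** (Log-linear class). The process is an event problem. Let $\mathcal Q=\{e^{\psi^\top\beta}:\beta\in\Theta\}$, where $\|\psi(x)\|_2\le1$ and $\Theta\subset\mathbb R^k$ is a compact convex subset of the ball of radius $R$. Assume that:

- $u\in\mathcal Q$;
- $y_q\le Bq(x)$ for every $q\in\mathcal Q$ and every possible transition;
- $w^*$ lies in the convex hull of known functions $w_1,\dots,w_m$ with values in $[0,\bar C]$.

Let $\hat L$ be (2) with its second expectation replaced by the sample average. Define
$$\hat v=\min_{q\in\mathcal Q}\max_{j\le m}\hat L(q,w_j),$$
and let $\tilde q$ be a minimizer. The ratio $y_q/q(x)$ is either zero or the exponential of a linear function of $\beta$. This is therefore a convex program in $k$ variables.

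For $q\in\mathcal Q$, let $\Pi^q$ be the law of the trajectory that starts from $\nu$ and tilts each transition by $y_q/\mathbb E[y_q\mid x]$. Given its start, a trajectory from $\Pi^u$ has exactly the law of the chain conditioned on success.

**Theorem 6.** *Under Assumption 2, with probability at least $1-\delta$,*
$$|\hat v-\mathbb E_\nu[\log u]|\le\varepsilon',\qquad \mathrm{KL}(\Pi^u\,\|\,\Pi^{\tilde q})\le2\varepsilon',$$
*where*
$$\varepsilon'=\bar CB\Big(\sqrt{\frac{k\log(1+2Rn)+\log(2m/\delta)}{2n}}+\frac4n\Big).$$

For a point mass $\nu$, the number $e^{\hat v}$ estimates $p$ within a factor $e^{\varepsilon'}$. The dataset need not contain any complete successful trajectory. The proof, in Appendix B, combines the saddle-point argument of [HJ22] with a likelihood-ratio identity familiar from KL control [Tod06].

## 6 Lower Bounds

Our first lower bound shows that Theorem 2 has the optimal dependence on $V$, $C$, $\log|\mathcal Q|$ and $n$, up to the $\log\log n$ term in $\ell$. The proofs for this section are in Appendix C.

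**Theorem 7.** *Let $V_0>0$, $C_0\ge1$, and let $k,n$ be positive integers. There are $\nu$, classes with $|\mathcal Q|=2^k$ and $|\mathcal W|=1$, and a family of processes satisfying Assumption 1 with $\eta=0$, $V\le V_0$ and $C\le C_0$, such that every estimator has*
$$\mathbb E[D_\nu(\hat q,u)]\ge\frac1{24}\min\Big\{1,\ \sqrt{\frac{V_0k}{n}}+\frac{C_0k}{n}\Big\}$$
*on some member of the family.*

The second shows that, without a value class, the Monte Carlo cost returns. This happens even when the density ratio is bounded and known to be one of two functions.

**Theorem 8.** *For every integer $T\ge1$ there is a family of event problems, with a common initial state and a common known $\mu$, such that:*

1. *$p\in\{2^{-T-1},2^{-T}\}$, $C\le4T$ and $V\le5T^2$;*
2. *$\lambda$ belongs to a known class of two functions, each bounded by $3T$;*
3. *every estimator using $n\le2^T$ samples has $|\hat p/p-1|\ge1/3$ with probability at least $1/4$ on some member.*

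If a class $\mathcal Q\ni u$ is also supplied, Corollary 3 solves the same problems with $O(T^2\ell)$ samples.

## 7 Discussion and Conclusion

The advantage of temporal-difference methods for rare events extends to finite samples and general function approximation. The value function and the density ratio are enough to realize, and the conditioned chain is enough to cover. The freedom to choose a regularizer, identified in [HJ22], changes both the loss and the coverage requirement in the way the problem demands.

Several limitations remain. Data from the natural dynamics will rarely cover the conditioned chain, and we do not study how to collect data that do. The general estimator is not computationally efficient, and the convex one has a bound in terms of $\bar CB$ rather than $V$. Finally, Theorem 7 concerns function estimation. It does not decide whether the leading term needs $\log|\mathcal W|$, or whether it needs $\log|\mathcal Q|$ when only $p$ is wanted.

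## A Proofs for Section 4

### A.1 Proof of Theorem 2

By Lemmas 9 and 10 below, with probability at least $1-\delta$,
$$q^\circ\in\widehat{\mathcal Q}\qquad\text{and}\qquad\mathbb E_\nu[s_{q,q^\circ}]\le\varepsilon\quad\text{for all }q\in\widehat{\mathcal Q}. \tag{6}$$
On this event the objective in (5) is at most $\varepsilon$ at $q^\circ$, and hence at $\hat q$. Taking $q'=q^\circ$ in (5) gives $\mathbb E_\nu[s_{q^\circ,\hat q}]\le\varepsilon$. Taking $q=\hat q$ in (6) gives $\mathbb E_\nu[s_{\hat q,q^\circ}]\le\varepsilon$. Thus $D_\nu(\hat q,q^\circ)\le2\varepsilon$. Since $\mathrm{rel}(q^\circ,u)\le1-e^{-\eta}\le\eta$, the triangle inequality finishes the proof. ∎

**Lemma 9.** *With probability at least $1-\delta/2$, $q^\circ\in\widehat{\mathcal Q}$.*

*Proof.* Since $r\ge0$, we have $y_{q^\circ}\le e^\eta y_u$. Therefore
$$e^{-2\eta}\,\mathbb E[y_{q^\circ}\mid x]\le e^{-\eta}u(x)\le q^\circ(x),$$
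and $\mathbb E[G_{q^\circ,g}\mid x]\le0$ for every $g$. For fixed $(g,w,j)$, the exponential of the sum in (4) is a product of independent positive variables, each with mean at most one. By Markov's inequality the sum exceeds $\ell$ with probability at most $e^{-\ell}$. A union bound over the $J|\mathcal Q||\mathcal W|$ triples gives the claim. ∎

**Lemma 10.** *With probability at least $1-\delta/2$, every $q\in\widehat{\mathcal Q}$ satisfies $\mathbb E_\nu[s_{q,q^\circ}]\le\varepsilon$.*

*Proof.* The claim is trivial if $\varepsilon\ge1$. Assume $\varepsilon<1$, which implies $\eta<1/15$.

*Choice of scale.* Let $\theta_0=\min\{1/(36C),\sqrt{\ell/(10nV)}\}$, where the second entry is $\infty$ if $V=0$. Since $8\sqrt{10}<26$, every $\theta\in[\theta_0/2,\theta_0]$ satisfies
$$15H\eta+40\theta V+\frac{2\ell}{n\theta}\le15H\eta+8\sqrt{10}\sqrt{\frac{V\ell}n}+144\frac{C\ell}n\le\varepsilon. \tag{7}$$
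Taking $\theta=\theta_0/2$ in (7) shows that $\theta_0>4\ell/n>1/n$.

The test (4) includes the weights $\theta_jw^\circ$ with $\theta_j=2^{-j}/\|w^\circ\|_\infty$. We have $\theta_1\ge1/(2e^\eta C)>\theta_0$ and $\theta_J\le e^\eta/(2nC)<\theta_0$. Hence some $\theta=\theta_j$ lies in $[\theta_0/2,\theta_0]$. Fix this $\theta$, and note that $\theta w^\circ\le1/2$.

*Rejection of a fixed candidate.* Fix $q$ with $S:=\mathbb E_\nu[s_{q,q^\circ}]>\varepsilon$. Write $G=G_{q,q^\circ}$, and take $\tilde G$ and $\mathcal E$ from Lemma 11. For $t\ge-1/2$ we have $1/(1+t)\le1-t+2t^2$. Using $G\ge\tilde G\ge-1$,
$$\begin{aligned}
\mathbb E\Big[\frac1{1+\theta w^\circ G}\Big]
&\le1-\theta\,\mathbb E[w^\circ\tilde G]+2\theta^2\,\mathbb E[(w^\circ\tilde G)^2]\\
&\le1-\theta\big(S-13H\eta-40\theta V-64\theta CH\eta\big)-\theta\big(\tfrac12-18\theta C\big)\mathcal E\\
&\le1-\theta\,(S-15H\eta-40\theta V)\\
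&\le e^{-2\ell/n}.
\end{aligned}$$
The third line uses $\theta C\le1/36$, and the last uses (7).

If $q\in\widehat{\mathcal Q}$, the product of $1/(1+\theta w^\circ G)$ over the $n$ samples is at least $e^{-\ell}$. By Markov's inequality this has probability at most $e^{\ell}e^{-2\ell}=e^{-\ell}$. A union bound over $q\in\mathcal Q$ completes the proof. ∎

**Lemma 11.** *Suppose Assumption 1 holds with $\eta\le1/10$. For every $q\ge0$ there are a function $\tilde G$ of the transition, with $-1\le\tilde G\le G_{q,q^\circ}$, and a number $\mathcal E\ge0$, such that*
$$\mathbb E[w^\circ\tilde G]\ge\mathbb E_\nu[s_{q,q^\circ}]+\tfrac12\mathcal E-13H\eta,\qquad
\mathbb E[(w^\circ\tilde G)^2]\le20V+32CH\eta+9C\mathcal E .$$

*Proof.* Write $g=q^\circ$ and $F=\varphi\circ s_{q,g}$, so that $s_{q,g}\le F\le3/2$. Outside $\mathcal X_+$ we have $g=w^\circ=0$, and we set $\tilde G=0$. For a transition from $x\in\mathcal X_+$, define
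$$s=s_{q,g}(x),\qquad s'=\frac{(y_g-y_q)_+}{y_g},\qquad\rho=\frac{e^{-2\eta}y_g}{g(x)},\qquad a=(1+s)\mathbf 1\{s>0\},$$
and
$$\tilde G=a\,[\rho(1-s')-(1-s)],\qquad\mathcal E=\mathbb E[w^\circ\rho\,(s-s')^2].$$
We have $y_q\ge(1-s')y_g$, and $q(x)/g(x)=1-s$ whenever $s>0$. Hence $\tilde G\le G_{q,g}$. Also $\tilde G\ge-a(1-s)\ge-1$. The bracket in $\tilde G$ has two useful forms:
$$\rho(1-s')-(1-s)=(1-s)(\rho-1)+\rho(s-s')=(1-s')(\rho-1)+(s-s'). \tag{8}$$

Let $\rho_u=y_u/u(x)$, which has conditional mean one. Assumption 1 gives $\rho=\zeta\rho_u$ for some $\zeta\in[e^{-4\eta},1]$ depending on the transition. Therefore
$$\mathbb E[\rho\mid x]\ge1-4\eta,\qquad|\rho-1|\le|\rho_u-1|+4\eta. \tag{9}$$

*Mean.* We need two pointwise inequalities. The first expresses the strong convexity of the regularizer:
$$a\,(s-s')\ge\varphi(s)-\varphi(s')+\tfrac12(s-s')^2. \tag{10}$$
For $s>0$ this is an identity. For $s=0$ the left side is $0$ and the right side is $-s'$.

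The second is
$$\rho\,\varphi(s')\le\frac{u(x')}{u(x)}F(x'). \tag{11}$$
To prove it, note that $(y_g-y_q)_+=g(x')s_{q,g}(x')$. If $g(x')=0$, then $s'=0$ and both sides vanish. Otherwise $s'=\alpha\,s_{q,g}(x')$ with $\alpha=g(x')/y_g\le1$. Convexity and $\varphi(0)=0$ give $\varphi(s')\le\alpha F(x')$. Finally, $\rho\alpha=e^{-2\eta}g(x')/g(x)\le u(x')/u(x)$.

Now use the first form in (8), multiply (10) by $\rho$, and apply (11). This gives
$$\tilde G\ge a(1-s)(\rho-1)+\rho F(x)-\frac{u(x')}{u(x)}F(x')+\tfrac12\rho(s-s')^2 .$$
By (9), together with $0\le a(1-s)\le1$ and $F\le3/2$,
$$\mathbb E[\tilde G\mid x]\ge(F-P^uF)(x)-10\eta+\tfrac12\mathbb E[\rho(s-s')^2\mid x].$$
Multiply by $w^\circ(x)$ and average over $\mu$. We have $|F-P^uF|\le3/2$, $|w^\circ-w^*|\le(e^\eta-1)w^*$ and $\mathbb E[w^*]=H$. So (1) yields
$$\mathbb E[w^\circ\tilde G]\ge\mathbb E_\nu[F]+\tfrac12\mathcal E-\big(\tfrac32(e^\eta-1)+10\eta e^\eta\big)H .$$
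For $\eta\le1/10$ the coefficient of $H$ is at most $13\eta$. This proves the first claim.

*Second moment.* The two forms in (8), together with $a\le2$, give
$$|\tilde G|\le2\big(|\rho-1|+\min(\rho,1)\,|s-s'|\big).$$
Since $\min(\rho,1)^2\le\rho$, it follows from (9) that
$$\tilde G^2\le8(\rho-1)^2+8\rho(s-s')^2\le16(\rho_u-1)^2+256\eta^2+8\rho(s-s')^2 .$$
Using $w^\circ\le e^\eta w^*\le e^\eta C$ and $\mathbb E[(w^*)^2]\le CH$, we obtain
$$\mathbb E[(w^\circ\tilde G)^2]\le e^{2\eta}(16V+256\eta^2CH)+8e^\eta C\mathcal E .$$
For $\eta\le1/10$ this is at most $20V+32CH\eta+9C\mathcal E$. ∎

### A.2 Proof of Corollary 3

Work on the event (6) for $\nu=\nu_0u/p$. Then $\hat p\le\mathbb E_{\nu_0}[q^\circ]\le e^\eta p$. Every $q\in\widehat{\mathcal Q}$ satisfies $q\ge(1-s_{q,q^\circ})q^\circ\ge e^{-\eta}(1-s_{q,q^\circ})u$. Hence
$$\mathbb E_{\nu_0}[q]\ge e^{-\eta}p\,\big(1-\mathbb E_\nu[s_{q,q^\circ}]\big)\ge e^{-\eta}(1-\varepsilon)p.\qquad∎$$

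### A.3 Proof of Lemma 4

A state with $u=0$ cannot reach $\mathcal X_+$. For $x_0,x\in\mathcal X_+$, telescoping along paths therefore gives $(P^u)^t(x_0,x)=P^t(x_0,x)u(x)/u(x_0)$. Summing over $t$ and averaging over $\nu$ proves part 1.

Part 2 follows by substituting $\nu=\nu_0u/p$, since $N(x_0,x)=0$ for $x_0\notin\mathcal X_+$ and $x\in\mathcal X_+$. For part 3, $V\le\sigma^2\mathbb E[(w^*)^2]\le\sigma^2CH$. ∎

### A.4 Proof of Corollary 5

By a union bound, with probability at least $1-K^2\delta$ every estimate $\hat p_{ij}$ and $\hat t_i$ is within a factor $e^\xi$ of its target. The rest is the entrywise perturbation argument of [OC93].

Write $\pi_i=\pi(A_i)$. The chain observed only on $\bigcup_iA_i$ has stationary law proportional to $\pi$. Hence
$$\sum_{i\ne j}\pi_ip_{ij}=\pi_j\sum_{k\ne j}p_{jk}\quad\text{for all }j.$$
Kac's formula gives $\sum_i\pi_it_i=1$.

Let $Z_i$ be the sum, over spanning trees on $\{1,\dots,K\}$ directed toward $i$, of the product of the $K-1$ edge weights $p_{jk}$. The Markov chain tree theorem [AT89] states that, for irreducible weights, every solution of the balance equations above is proportional to $(Z_i)$. Thus $\pi_i=Z_i/\sum_jZ_jt_j$.

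Substitute the estimates into this formula. The numerator changes by a factor at most $e^{(K-1)\xi}$ in either direction, and the denominator by at most $e^{K\xi}$. Multiplying by $\hat p_{ij}$ contributes one more factor $e^\xi$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 6

Each summand $w_j(x)(y_q/q(x)-1)$ lies in an interval of length $\bar CB$. It is also $2\bar CB$-Lipschitz in $\beta$ on $\Theta$, so $\hat L-L$ is $4\bar CB$-Lipschitz. The set $\Theta$ has a $1/n$-net with at most $(1+2Rn)^k$ points. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,
$$|\hat L(q,w_j)-L(q,w_j)|\le\varepsilon'\quad\text{for all }q\in\mathcal Q,\ j\le m.$$
Since $L$ and $\hat L$ are affine in $w$, the same bound holds for $w^*$.

We have $L(u,w)=\mathbb E_\nu[\log u]$ for every $w$, so $\hat v\le\mathbb E_\nu[\log u]+\varepsilon'$. In the other direction, Lemma 12 gives
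$$\hat v\ge\hat L(\tilde q,w^*)\ge L(\tilde q,w^*)-\varepsilon'\ge\mathbb E_\nu[\log u]+\mathrm{KL}(\Pi^u\|\Pi^{\tilde q})-\varepsilon'.$$
These two inequalities imply both claims. ∎

**Lemma 12.** *In an event problem with $u>0$, every $q>0$ satisfies*
$$\mathrm{KL}(\Pi^u\|\Pi^q)\le L(q,w^*)-\mathbb E_\nu[\log u].$$

*Proof.* The law $\Pi^u$ is supported on finite successful trajectories. Along such a trajectory $x_0,x_1,\dots$, the product of the ratios $y_q/q(x_t)$ telescopes to $1/q(x_0)$, and the same holds for $u$. Hence
$$\log\frac{\Pi^u}{\Pi^q}=\log\frac{q(x_0)}{u(x_0)}+\sum_t\log\frac{\mathbb E[y_q\mid x_t]}{q(x_t)} .$$
Under $\Pi^u$, the expected number of visits to $x$ is $d(x)=\mu(x)w^*(x)$. Take expectations and apply $\log z\le z-1$ to each term of the sum. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 7

We use two families in which every state terminates after one step. In both, $w^*=\nu/\mu$ is fixed, and $\mathcal Q$ consists of the $2^k$ possible value functions.

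Both follow Assouad's argument. Suppose two instances differ only at state $i$, their values there are at relative distance at least $\Delta$, and their datasets are at total variation distance at most $1/2$. Since $\mathrm{rel}$ is a metric, the expected errors at $i$ under the two instances average at least $\Delta/4$. Now average over all instances and over $i\sim\nu$.

*First family.* Let $\nu=\mu$ be uniform on $k$ states, and let $t=\min\{1,\sqrt{V_0k/n}\}$. Each state has a Gamma-distributed reward with shape $1/V_0$ and mean $1$ or $1+t$. Then $C=1$ and $V=V_0$.

Two datasets whose instances differ at one state have KL divergence
$$\frac nk\cdot\frac{t-\log(1+t)}{V_0}\le\frac{nt^2}{2kV_0}\le\frac12$$
in one direction. By Pinsker's inequality their total variation distance is at most $1/2$. Here $\Delta\ge t/2$, so the risk is at least $t/8$.

*Second family.* Let $h=\min\{1,C_0k/(2n)\}$. For $i=1,\dots,k$, set $\nu(i)=h/k$ and $\mu(i)=h/(C_0k)$, and give state $i$ a deterministic reward of $1$ or $2$. Put the remaining mass of $\nu$ and of $\mu$ on one extra state with reward $1$. Then $V=0$ and $C=C_0$.

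State $i$ is observed with probability at most $n\mu(i)\le1/2$, which bounds the total variation distance. Here $\Delta=1/2$, so the risk is at least $h/8$.

Choose the family with the larger bound, and use $\max(a,b/2)\ge(a+b)/3$. ∎

### C.2 Proof of Theorem 8

The construction hides a subset of a large set of states, as in [FKSX22].

*Construction.* Let $M=6\cdot4^T$. The states are $b_1,\dots,b_T$, $z$ and $c_1,\dots,c_M$, and the process starts at $b_1$. For $t<T$, state $b_t$ moves to $b_{t+1}$ or fails, each with probability $1/2$. State $b_T$ moves to $z$ with probability $1/2$. The remaining transitions depend on the instance.

- In the *null instance*, $b_T$ otherwise moves to a uniformly random $c_i$. State $z$ fails. Each $c_i$ succeeds or fails with probability $1/2$.
- In *instance $S$*, where $S\subset[M]$ has size $M/2$, state $b_T$ otherwise moves to a uniformly random $c_i$ with $i\in S$. State $z$ moves to a uniformly random $c_i$ with $i\notin S$. State $c_i$ succeeds if $i\in S$ and fails otherwise.

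Set $\mu(b_t)=1/(3T)$ and $\mu(z)=2^{-T}/3$. Spread the remaining mass, which is at least $1/2$, uniformly over the $c_i$.

*Parameters.* The success probability is $2^{-T-1}$ in the null instance and $2^{-T}$ in every instance $S$.

In all instances the ordinary occupancy is $2^{1-t}$ at $b_t$ and $2^{-T}$ at $z$. At every $c_i$ it is $2^{-T}/M$ in the null instance and $2^{1-T}/M$ in instance $S$, whether or not $i\in S$. So there are only two density ratios, and both are bounded by $3T$.

The conditioned occupancy is $1$ at each $b_t$, zero at $z$, and at most $2/M$ at each $c_i$. Hence $C\le\max(3T,4)\le4T$.

The ratio $y_u/u$ has variance one at each $b_t$, and these states contribute $3T^2$ to $V$. The states $c_i$ contribute at most $2$ in the null instance and $0$ otherwise. So $V\le5T^2$.

*Indistinguishability.* Compare the null instance with the mixture over a uniformly random $S$. With $n\le2^T$, the probability that some sample starts at $z$ is at most $1/3$.

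Suppose no sample starts at $z$, and erase the indices of the $c$-states from the dataset. The remaining data have the same law in every instance, because the reward at a uniformly random $c_i$ is always a fair coin. In particular, they are independent of $S$.

Condition on these remaining data. Each sample contains at most one erased index. In any fixed instance the indices are independent, and each is uniform on $[M]$, on $S$ or on $[M]\setminus S$. So two of them coincide with probability at most $n^2/M\le1/6$.

Under both the null instance and the mixture, the conditional law of the indices is invariant under permutations of $[M]$. Given that the indices are distinct, it is therefore uniform over distinct tuples in both cases. The total variation distance between the two datasets is thus at most $1/3+1/6=1/2$.

The intervals $(2p/3,\,4p/3)$ for the two values of $p$ are disjoint. Any estimator therefore misses the correct interval with probability at least $1/4$, either on the null instance or on some instance $S$. ∎
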